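# A SHORT PROOF OF ASYMPTOTIC RISK DOMINANCE FOR SHRINKAGE M-ESTIMATORS OF LOCATION WITH BOUNDED SCORES

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Asymptotic risk; James–Stein rule; local alternatives; M-estimation; preliminary test estimation; tail inequality; uniform integrability.

## ABSTRACT

Saleh and Sen showed that, in dimension $p\ge3$ and under local alternatives, a truncated James–Stein version of the M-estimator of location improves on its asymptotic risk as the truncation level tends to zero. The setting has symmetric marginals, bounded monotone scores, a nonsingular limiting covariance, a finite moment of some positive order, and a shrinkage constant in $(0,2(p-2))$. We give a short, self-contained proof, in which one tail inequality supplies all the integrability. The argument also gives strict improvement at every local alternative for each truncation level below an explicit threshold. It covers the preliminary test estimator and fixed alternatives, and corrects the order of a remainder in the original risk formula.

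## 1. INTRODUCTION

The mean of a normal sample is inadmissible under quadratic loss in three or more dimensions [Stein (1956), James and Stein (1961)]. Berger et al. (1977) gave improved estimators for a general quadratic loss and an unknown covariance matrix. Saleh and Sen (1985), cited below as SS, carried this construction over to M-estimators. Their theorem concerns the *limit of the actual risks*. Later treatments of related problems work with the risk of the limiting distribution [Sen and Saleh (1987), Paindaveine, Rasoafaraniaina and Verdebout (2019)] or with a trimmed loss [Hansen (2016)]. Those criteria need no uniform integrability, and results about them do not imply the theorem of SS.

Let
$$X_i=\theta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $e_i=(e_{i1},\dots,e_{ip})'$ are independent and identically distributed (i.i.d.), with each marginal symmetric about $0$. For a positive definite (p.d.) matrix $Q$, write $|x|_Q^2=x'Qx$. The *risk* of an estimator $\delta_n$ is
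$$\rho_n(\delta_n,\theta)=nE|\delta_n-\theta|_Q^2.\tag{1.2}$$
The main result of SS is their (3.31), which rests on their risk formula (3.30). Under $\theta=n^{-1/2}\lambda$, for $p\ge3$ and a shrinkage constant $0<c<2(p-2)$, it compares the limiting risks of the shrinkage and the classical M-estimators. As the truncation level tends to $0$, their ratio has a limit which is at most $1$, and is less than $1$ at $\lambda=0$.

The proof in SS takes moment convergence, and a linear representation with a remainder negligible in every moment, from Jurečková and Sen (1982). It also draws on Singer and Sen (1985) for the estimated covariance, on Sen and Saleh (1985) for truncation estimates, and on Berger et al. (1977) for the final inequality. The present proof uses none of these results, and has three ingredients.

* One tail inequality, (3.1), holds for all sample sizes and all deviations. It makes the whole loss uniformly integrable, so the linear representation is needed only in probability.
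* Monotonicity reduces that representation to the calculation of one mean and one variance.
* In the normal limit, a small truncation can only lower the risk. One identity, (3.17), replaces the separate truncation estimates.

Our outside tools are textbook limit theorems, the Poisson mixture form of the noncentral chi-square law, and Hoeffding's inequality.

Several of the devices are old. Reading the tails of an M-estimator from the sign of its score goes back to Huber (1964), and linearity through monotonicity is familiar from Jurečková (1977). The first inequality in (3.1) is a case of Theorem 1 of Hoeffding (1963), which we reprove. Closely related tail bounds are those of Golubev and Spokoiny (2009), who treat unbounded parameter sets by chaining, and of Ferger (2023). The integration by parts is due to Stein (1981). The treatment of the truncation adapts the positive-part idea of Baranchik (1964); see also Sclove, Morris and Radhakrishnan (1972) and Berger and Bock (1976).

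Section 2 sets out the assumptions and the estimators. Section 3 contains the proof and ends with the full statement. Section 4 comments on the method and the hypotheses.

## 2. THE ESTIMATORS

Each *score function* $\psi_j$, $j=1,\dots,p$, is nondecreasing, odd, and equal to a positive constant on some half-line $(k,\infty)$. The scale of $\psi_j$ cancels from the estimators, so we take this constant to be $1$. Then $|\psi_j|\le1$. Put
$$m_j(t)=E\psi_j(e_{1j}+t),\qquad \sigma_{j\ell}=E\psi_j(e_{1j})\psi_\ell(e_{1\ell}),\qquad \Sigma=((\sigma_{j\ell})).\tag{2.1}$$
Each $m_j$ is nondecreasing and odd. We assume that
$$\gamma_j=m_j'(0)\text{ exists and is positive for each }j,\qquad \Sigma\text{ is p.d.},\tag{2.2}$$
$$E|e_1|^b<\infty\quad\text{for some }b>0.\tag{2.3}$$
Write $\Gamma=\mathrm{Diag}(\gamma_1,\dots,\gamma_p)$ and $\nu=\Gamma^{-1}\Sigma\Gamma^{-1}$.

These conditions follow from those of SS, and only the derivative needs comment. Their marginal densities $f_j$ are absolutely continuous with finite Fisher information, so $f_j'\in L^1$ by the Cauchy–Schwarz inequality. Hence $t^{-1}\{f_j(\cdot-t)-f_j\}\to-f_j'$ in $L^1$, and $m_j'(0)=-\int\psi_jf_j'$. This is their $\gamma_j$. It is nonnegative by monotonicity, and their use of $\Gamma^{-1}$ requires it to be nonzero.

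Let $M_{nj}(t)=\sum_i\psi_j(X_{ij}-t)$. The *classical M-estimator* $\hat\theta_n$ has components
$$\hat\theta_{nj}=\tfrac12\big(\sup\{t:M_{nj}(t)>0\}+\inf\{t:M_{nj}(t)<0\}\big).$$
Since $M_{nj}$ is nonincreasing,
$$M_{nj}(t)\ge0\ \text{ for }t<\hat\theta_{nj},\qquad M_{nj}(t)\le0\ \text{ for }t>\hat\theta_{nj}.\tag{2.4}$$
For a fixed $a>0$, define $S_n=((s_{n,j\ell}))$ and $\hat\Gamma_n=\mathrm{Diag}(\hat\gamma_{n1},\dots,\hat\gamma_{np})$ by
$$s_{n,j\ell}=n^{-1}\sum_i\psi_j(X_{ij}-\hat\theta_{nj})\psi_\ell(X_{i\ell}-\hat\theta_{n\ell}),$$
$$\hat\gamma_{nj}=(2an^{1/2})^{-1}\{M_{nj}(\hat\theta_{nj}-n^{-1/2}a)-M_{nj}(\hat\theta_{nj}+n^{-1/2}a)\}.$$
Let $M_n(0)=(M_{n1}(0),\dots,M_{np}(0))'$, and let $ch_1$ and $ch_p$ denote the largest and smallest characteristic roots. Put
$$\mathcal L_n=n^{-1}M_n(0)'S_n^{-1}M_n(0),\qquad \hat\nu_n=\hat\Gamma_n^{-1}S_n\hat\Gamma_n^{-1},\qquad B_n=ch_p(Q\hat\nu_n)\,Q^{-1}\hat\nu_n^{-1}.\tag{2.5}$$
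When $S_n$ is singular, $\mathcal L_n$ may be defined in any way, for instance by a generalized inverse as in SS. When $S_n$ or $\hat\Gamma_n$ is singular, we set $B_n=0$; any choice satisfying (2.8) would serve.

Let $\chi^2_{p,\alpha}$ be the upper $\alpha$ point of $\chi^2_p$, where $0<\alpha<1$, and let $c,\varepsilon>0$. The *preliminary test estimator* (PTE) and the *shrinkage estimator* are
$$\hat\theta_n^{PT}=I(\mathcal L_n\ge\chi^2_{p,\alpha})\,\hat\theta_n,\tag{2.6}$$
$$\hat\theta_n^S=\begin{cases}\hat\theta_n-c\mathcal L_n^{-1}B_n\hat\theta_n,&\mathcal L_n\ge\varepsilon,\\ 0,&\mathcal L_n<\varepsilon.\end{cases}\tag{2.7}$$

In the nonsingular case, $Q^{1/2}B_nQ^{-1/2}=ch_p(Q\hat\nu_n)(Q^{1/2}\hat\nu_nQ^{1/2})^{-1}$ is symmetric with roots in $(0,1]$. Therefore, as SS also observe,
$$|B_nx|_Q\le|x|_Q\quad\text{for all }x.\tag{2.8}$$
From now on $\delta_n$ stands for either (2.6) or (2.7). With $K=\max(1,c/\varepsilon)$, every sample satisfies
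$$|\delta_n-\hat\theta_n|_Q\le K|\hat\theta_n|_Q.\tag{2.9}$$

## 3. ASYMPTOTIC RISKS AND DOMINANCE

Put $U_n=n^{1/2}(\hat\theta_n-\theta)$. The quantities $U_n$, $S_n$ and $\hat\Gamma_n$ depend only on the errors. We call a sequence *exponentially small* if it is $O(e^{-\beta n})$ for some $\beta>0$. Hoeffding's (1963) inequality says that an average of $n$ i.i.d. variables, with values in an interval of length $2$, differs from its mean by at least $\eta$ with probability at most $2e^{-n\eta^2/2}$. We first prove three facts.

**(i)** *There is a $\kappa>0$ such that, for all $n$, $j$ and $t>0$,*
$$P\{|\hat\theta_{nj}-\theta_j|>t\}\le2\{1-m_j(t)^2\}^{n/2}\le2(1+t^2)^{-\kappa n}.\tag{3.1}$$
*Consequently, for every $r>0$ there is an $N$ with*
$$\sup_{n\ge N}E|U_n|^r<\infty.\tag{3.2}$$

*Proof.* Drop the index $j$. By (2.4), $\hat\theta_n-\theta>t$ implies $\sum_iY_i\ge0$, where $Y_i=\psi(e_i-t)$ lies in $[-1,1]$ and has mean $-m(t)$. Convexity gives $\exp(sy)\le\cosh s+y\sinh s$ for $|y|\le1$. By Markov's inequality,
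$$P\Big\{\sum_iY_i\ge0\Big\}\le\inf_{s\ge0}\{\cosh s-m(t)\sinh s\}^n=\{1-m(t)^2\}^{n/2}.$$
The lower tail is treated in the same way, with $Y_i=-\psi(e_i+t)$.

For the second inequality we need a positive lower bound $2\kappa$, on $(0,\infty)$, for
$$R(t)=\frac{-\log\{1-m(t)^2\}}{\log(1+t^2)},$$
where the value $+\infty$ is allowed. As $t\downarrow0$, $R(t)\to\gamma^2>0$. As $t\to\infty$, (2.3) gives
$$1-m(t)^2\le2\{1-m(t)\}\le4P\{e_1\le k-t\}=O(t^{-b}),$$
so $\liminf R(t)\ge b/2$. On each compact subinterval of $(0,\infty)$, $R$ is bounded away from $0$ because $m$ is positive and nondecreasing. This proves (3.1).

Since $(1+u^2/n)^n$ increases with $n$, we get
$$P\{|U_{nj}|>u\}\le2(1+u^2/N)^{-\kappa N}\qquad(n\ge N,\ u>0).$$
Choose $N$ with $2\kappa N>r$ and integrate against $ru^{r-1}du$ to obtain (3.2). ∎

**(ii)** *For every $\eta>0$, $P\{\max_{j,\ell}|s_{n,j\ell}-\sigma_{j\ell}|>\eta\}$ is exponentially small. In particular, so is $P\{S_n\text{ is singular}\}$.*

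*Proof.* Choose $t>0$ with $2m_j(t)<\eta/3$ for all $j$. The variables $V_{ij}=\psi_j(e_{ij}+t)-\psi_j(e_{ij}-t)$ lie in $[0,2]$ and have mean $2m_j(t)$. By (3.1), $\max_j|\hat\theta_{nj}-\theta_j|\le t$ outside an event of exponentially small probability. When this holds, monotonicity and $|\psi_j|\le1$ give
$$|s_{n,j\ell}-\sigma_{j\ell}|\le\Big|n^{-1}\sum_i\psi_j(e_{ij})\psi_\ell(e_{i\ell})-\sigma_{j\ell}\Big|+n^{-1}\sum_iV_{ij}+n^{-1}\sum_iV_{i\ell}.$$
By Hoeffding's inequality, each of the three terms exceeds $\eta/3$ with exponentially small probability. The last assertion follows because $\Sigma$ is p.d. ∎

**(iii)** *If $\theta=\theta_n$ and $n^{1/2}\theta_n\to\lambda\in\mathbb R^p$, then*
$$U_n\xrightarrow{\mathcal D}N_p(0,\nu),\qquad \hat\nu_n\xrightarrow{P}\nu,\qquad \mathcal L_n=n\hat\theta_n'\nu^{-1}\hat\theta_n+o_P(1).\tag{3.3}$$

*Proof.* Let $G_{nj}(u)=n^{-1/2}\sum_i\psi_j(e_{ij}-n^{-1/2}u)$. For fixed $u$, the differences $\psi_j(e_{ij})-\psi_j(e_{ij}-n^{-1/2}u)$ have a constant sign and modulus at most $2$. So $G_{nj}(0)-G_{nj}(u)$ has mean $n^{1/2}m_j(n^{-1/2}u)\to\gamma_ju$ and variance at most $2|m_j(n^{-1/2}u)|\to0$. It therefore tends to $\gamma_ju$ in probability.

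This function of $u$ is nondecreasing. On a compact interval, its largest distance from $\gamma_ju$ exceeds the largest distance on a finite grid of mesh $\eta$ by at most $\gamma_j\eta$. The convergence is thus uniform on compact intervals, and
$$G_{nj}(u_n)=G_{nj}(0)-\gamma_ju_n+o_P(1)\quad\text{whenever }u_n=O_P(1).\tag{3.4}$$

By (3.2), $U_n=O_P(1)$. We apply (3.4) three times.

First take $u_n=U_{nj}\pm\eta$. By (2.4), $G_{nj}(U_{nj}+\eta)\le0\le G_{nj}(U_{nj}-\eta)$, so $|G_{nj}(0)-\gamma_jU_{nj}|\le\gamma_j\eta+o_P(1)$ for every $\eta>0$. Hence $\gamma_jU_{nj}=G_{nj}(0)+o_P(1)$, and the multivariate central limit theorem gives the first assertion.

Next take $u_n=U_{nj}\pm a$. This gives $\hat\gamma_{nj}\to\gamma_j$ in probability, and (ii) yields the second assertion.

Finally take $u_n=-n^{1/2}\theta_{nj}$. This gives $n^{-1/2}M_n(0)=\Gamma n^{1/2}\hat\theta_n+o_P(1)$, and (ii) yields the third. ∎

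For the *classical M-estimator*, (3.2) and (3.3) show that
$$\rho_n(\hat\theta_n,\theta)=E|U_n|_Q^2\longrightarrow\tau:=\mathrm{Tr}(Q\nu).\tag{3.5}$$
The left side does not depend on $\theta$.

Consider next a *fixed alternative* $\theta\ne0$. Choose $j$ with $\theta_j\ne0$, so that $\mu=|m_j(\theta_j)|>0$. Let $\Omega_n$ be the event that $S_n$ is nonsingular and $|M_{nj}(0)|\ge n\mu/2$. As $EM_{nj}(0)=nm_j(\theta_j)$, Hoeffding's inequality and (ii) show that $P(\Omega_n^c)$ is exponentially small. Since $\mathrm{Tr}(S_n)\le p$, we have $\mathcal L_n\ge n\mu^2/(4p)$ on $\Omega_n$. For large $n$, (2.8) then gives $|\delta_n-\hat\theta_n|_Q\le Cn^{-1}|\hat\theta_n|_Q$ on $\Omega_n$, with $C=4pc/\mu^2$. On $\Omega_n^c$ we use (2.9) and the Cauchy–Schwarz inequality. By (3.2),
$$nE|\delta_n-\hat\theta_n|_Q^2\le C^2n^{-1}E|\hat\theta_n|_Q^2+K^2n\{E|\hat\theta_n|_Q^4\;P(\Omega_n^c)\}^{1/2}\longrightarrow0.\tag{3.6}$$
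By the triangle inequality in $L^2$, all three estimators have limiting risk $\tau$ at a fixed $\theta\ne0$.

We turn to *local alternatives*, $n^{1/2}\theta_n\to\lambda$. Put
$$A=\nu^{1/2}Q\nu^{1/2},\qquad d=ch_p(A),\qquad \omega=\nu^{-1/2}\lambda,\qquad \Delta=|\omega|^2.\tag{3.7}$$
Then $A$ has the same roots as $Q\nu$, and $\omega'A\omega=\lambda'Q\lambda$. Let
$$W\sim N_p(\omega,I_p),\qquad T=|W|^2,\qquad J=W-cd\,T^{-1}A^{-1}W.$$
By (3.3),
$$\big(n^{1/2}\nu^{-1/2}\hat\theta_n,\ \mathcal L_n,\ \nu^{-1/2}B_n\nu^{1/2}\big)\xrightarrow{\mathcal D}(W,\ T,\ dA^{-1}).$$
As $T$ has no atoms, the continuous mapping theorem applies to (2.6) and (2.7). Thus $n^{1/2}\nu^{-1/2}\delta_n$ converges in distribution to $I(T\ge\chi^2_{p,\alpha})W$ and $I(T\ge\varepsilon)J$, respectively. Also, by (2.9),
$$n^{1/2}|\delta_n-\theta_n|_Q\le(1+K)|U_n|_Q+K|n^{1/2}\theta_n|_Q.$$
By (3.2) with $r=4$, the losses $n|\delta_n-\theta_n|_Q^2$, $n\ge N$, are uniformly integrable. Therefore
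$$\rho_n(\hat\theta_n^{PT},\theta_n)\to\rho^{PT}(\lambda):=E|I(T\ge\chi^2_{p,\alpha})W-\omega|_A^2,\tag{3.8}$$
$$\rho_n(\hat\theta_n^S,\theta_n)\to\rho^S_\varepsilon(\lambda):=E|I(T\ge\varepsilon)J-\omega|_A^2.\tag{3.9}$$

Only normal calculations remain. Let $T_q$ be noncentral chi-square with $q$ degrees of freedom and noncentrality $\Delta$, and let $H_q(\cdot\,;\Delta)$ be its distribution function. We use the classical identities [cf. Judge and Bock (1978)]
$$E[h(T)W]=\omega\,Eh(T_{p+2}),\qquad E[h(T)WW']=I_p\,Eh(T_{p+2})+\omega\omega'\,Eh(T_{p+4}).\tag{3.10}$$
To verify them for bounded $h$, write the Poisson mixture as
$$g_q(\Delta):=e^{\Delta/2}Eh(T_q)=\sum_{r\ge0}\frac{(\Delta/2)^r}{r!}Eh(\chi^2_{q+2r}),$$
so that $g_q'=g_{q+2}/2$. For $Z\sim N_p(0,I_p)$ we have $g_p(|\omega|^2)=E[h(|Z|^2)e^{\omega'Z}]$. Differentiating once and twice in $\omega$ gives (3.10). The density of $T_q$ is of exact order $x^{q/2-1}$ as $x\downarrow0$, so $ET^{-1}<\infty$ when $p\ge3$. In that case dominated convergence extends the first identity to $|h(x)|\le C(1+x^{-1})$ and the second to $|h(x)|\le C(1+x^{-2})$.

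For the *PTE*, write $H_q=H_q(\chi^2_{p,\alpha};\Delta)$. By (3.8) and (3.10),
$$\begin{aligned}\rho^{PT}(\lambda)&=\tau-E[(W'AW-2\omega'AW)\,I(T<\chi^2_{p,\alpha})]\\&=(1-H_{p+2})\tau+(2H_{p+2}-H_{p+4})\lambda'Q\lambda.\end{aligned}\tag{3.11}$$
Since $0<H_{p+4}\le H_{p+2}$,
$$\rho^{PT}(\lambda)<\tau\ \text{ if }\lambda'Q\lambda<\tau/2,\qquad \rho^{PT}(\lambda)>\tau\ \text{ if }\lambda'Q\lambda>\tau.\tag{3.12}$$

For the *shrinkage estimator*, assume from here on that $p\ge3$ and $0<c<2(p-2)$. The untruncated normal rule $J$ has the finite risk
$$\rho_0^S(\lambda):=E|J-\omega|_A^2=\tau-2cd\,E\frac{(W-\omega)'W}{T}+c^2d^2\,E\frac{W'A^{-1}W}{T^2}.\tag{3.13}$$
With $\Delta^*=\lambda'\nu^{-1}Q^{-1}\nu^{-1}\lambda$, (3.10) turns this into the principal part of formula (3.30) of SS:
$$\rho_0^S(\lambda)=\tau-2cd\{1-\Delta ET_{p+2}^{-1}\}+c^2d^2\{\mathrm{Tr}(Q^{-1}\nu^{-1})ET_{p+2}^{-2}+\Delta^*ET_{p+4}^{-2}\}.\tag{3.14}$$

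Dominance is easier to read from (3.13). The divergence of $w/|w|^2$ is $(p-2)/|w|^2$, so integration by parts in each coordinate gives
$$E[(W-\omega)'W/T]=(p-2)ET^{-1}.\tag{3.15}$$
This step is valid because $w_j/|w|^2$ is smooth and bounded on every line that misses the origin, and its derivative in $w_j$ has modulus at most $|w|^{-2}$, which is integrable under the law of $W$. Now $W'A^{-1}W\le T/d$, and $ET^{-1}\ge1/(p+\Delta)$ by Jensen's inequality. Hence
$$\rho_0^S(\lambda)\le\tau-cd\{2(p-2)-c\}ET^{-1}\le\tau-\frac{cd\{2(p-2)-c\}}{p+\Delta}<\tau.\tag{3.16}$$

It remains to restore the truncation. The losses in (3.9) and (3.13) differ only on $\{T<\varepsilon\}$, where the second exceeds the first by $|J|_A^2-2\omega'AJ$. Since $-\omega'AJ=cd\,\omega'W/T-\omega'AW$, the first identity in (3.10) gives
$$\rho_0^S(\lambda)-\rho_\varepsilon^S(\lambda)=E\big[|J|_A^2\,I(T<\varepsilon)\big]+2E\Big[\Big(\frac{cd\Delta}{T_{p+2}}-\omega'A\omega\Big)I(T_{p+2}<\varepsilon)\Big].\tag{3.17}$$
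For small $T$, the quantity $T|J|_A^2$ lies between two positive constants. As $\varepsilon\downarrow0$, the first term therefore has exact order $\varepsilon^{(p-2)/2}$, while the second is $O(\varepsilon^{p/2})$. So, for each $\lambda$,
$$\rho_\varepsilon^S(\lambda)=\rho_0^S(\lambda)+O(\varepsilon^{(p-2)/2}),\qquad \lim_{\varepsilon\downarrow0}\rho_\varepsilon^S(\lambda)/\tau<1.\tag{3.18}$$
This is the dominance theorem of SS, with strict inequality at every $\lambda$.

The passage to $\varepsilon=0$ can be avoided. We have $\omega'A\omega\le ch_1(A)\Delta$, so both integrands in (3.17) are nonnegative as soon as
$$0<\varepsilon\le\varepsilon_0:=c\,ch_p(Q\nu)/ch_1(Q\nu).\tag{3.19}$$
For these $\varepsilon$, $\rho_\varepsilon^S(\lambda)\le\rho_0^S(\lambda)$ for all $\lambda$.

Lastly, we *compare the two modified estimators*. If $\lambda'Q\lambda>\tau$, then $\rho_0^S(\lambda)<\tau<\rho^{PT}(\lambda)$ by (3.12) and (3.16). At $\lambda=0$, on the other hand, (3.14) gives
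$$\rho_0^S(0)=\tau-2cd+\frac{c^2d^2\,\mathrm{Tr}(A^{-1})}{p(p-2)}\ge\tau-\frac{p(p-2)}{\mathrm{Tr}(A^{-1})}\ge\frac{2\tau}{p}.\tag{3.20}$$
Here we minimized over $cd$ and used $\mathrm{Tr}(A)\mathrm{Tr}(A^{-1})\ge p^2$. By (3.11),
$$H_{p+2}(\chi^2_{p,\alpha};0)>(p-2)/p\quad\Longrightarrow\quad\rho^{PT}(0)<\rho_0^S(0).\tag{3.21}$$

We have proved the following.

**Theorem.** *Assume the model (1.1) with symmetric marginals, scores as in Section 2, and conditions (2.2) and (2.3).*

*(a) The classical M-estimator has limiting risk $\tau=\mathrm{Tr}(Q\nu)$. At each fixed $\theta\ne0$, the PTE and the shrinkage estimator are equivalent to it in the sense of (3.6).*

*(b) If $n^{1/2}\theta_n\to\lambda$, the risk of the PTE converges to (3.11), and (3.12) holds.*

*(c) If also $p\ge3$ and $0<c<2(p-2)$, the risk of the shrinkage estimator converges to $\rho_\varepsilon^S(\lambda)$ for every $\varepsilon>0$, and (3.14), (3.18) and (3.21) hold. For $0<\varepsilon\le\varepsilon_0$ and every $\lambda\in\mathbb R^p$,*
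$$\lim_{n\to\infty}\rho_n(\hat\theta_n^S,\theta_n)\le\mathrm{Tr}(Q\nu)-\frac{c\{2(p-2)-c\}\,ch_p(Q\nu)}{p+\lambda'\nu^{-1}\lambda}<\lim_{n\to\infty}\rho_n(\hat\theta_n,\theta_n).$$

## 4. CONCLUDING REMARKS

The main saving comes from keeping the bound $\{1-m_j(t)^2\}^{n/2}$ in (3.1). Its usual relaxation $\exp\{-nm_j(t)^2/2\}$, which is the form given by Theorem 1 of Ferger (2023), never falls below $e^{-n/2}$. It cannot be integrated over $t$, and the far tail then needs a second argument. The unrelaxed bound handles both ranges at once.

Two printed statements in SS need correction, and neither affects their dominance theorem. The remainder in their (3.30) is given as $O(\varepsilon^{p/2})+O(\varepsilon^{(p-1)/2})+O(\varepsilon^{p-2})$. By (3.17) its exact order is the larger $\varepsilon^{(p-2)/2}$, so we have proved that formula with the corrected remainder. Also, for $\lambda=0$, $Q\nu=I_p$ and $c=p-2$, equality holds in (3.20). The limiting risk ratio in this case is $2/p$, rather than the stated $4(p-1)/p^2$.

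The threshold $\varepsilon_0$ equals $c$ when $Q\nu$ is a multiple of the identity. In general it involves the unknown $\nu$, and some dependence on $Q\nu$ is unavoidable. Fix $\varepsilon>0$, choose $Q$ so that $A=\mathrm{Diag}(s,1,\dots,1)$, and take $\omega=(2,0,\dots,0)'$. As $s\to\infty$, only the first coordinate contributes to the risk ratio, and (3.9) and (3.10) give
$$\rho_\varepsilon^S(\lambda)/\tau\to E\{I(T\ge\varepsilon)W_1-2\}^2=1+7H_{p+2}(\varepsilon;4)-4H_{p+4}(\varepsilon;4)>1.$$
Thus no positive truncation level depending only on $p$ and $c$ gives dominance for every $Q$.

The moment condition (2.3) cannot be weakened for these scores. If $e_{ij}>t+k$ for all $i$, then $\hat\theta_{nj}-\theta_j\ge t$ by (2.4). Hence $P\{e_{1j}>t+k\}^n\le t^{-2}E(\hat\theta_{nj}-\theta_j)^2$ for $t>0$. By symmetry, a finite risk of $\hat\theta_n$ for a single $n$ already implies (2.3) for every $b<2/n$.

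Finally, $c$ may be replaced in (2.7) by positive constants $c_n\to c$, as SS allow. One uses $\sup_nc_n$ in the constants of (2.9) and (3.6), and the rest of the proof is unchanged.
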